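\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,stmaryrd}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hj}{\widehat{j}_{t}}
\newcommand{\tj}{\widetilde{j}_{t}}
\newcommand{\JJ}{\llbracket J\rrbracket}
\newcommand{\A}[1]{\textbf{A#1}}

\title{A short proof of the oracular inequality for one-step ahead sequential
  Super Learning, and a better rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

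\maketitle

\begin{abstract}
  Consider a time series observed at $t$ dates, each date bringing data indexed
  by a finite set $\calA$ and conditionally dependent along a graph $\calG$.
  Ecoto, Bibaut and Chambaz proved two high probability oracular inequalities
  for the one-step ahead sequential Super Learner in this setting. We derive
  both from one exponential moment bound, by an elementary and self-contained
  argument of about a page. The argument also gives more: the effective sample
  sizes $t$ and $|\calA|/(t^{\beta}\deg(\calG))$ of the two inequalities both
  become $t|\calA|/\deg(\calG)$, with no loss in the constants. We make
  explicit some moment identities that the original proof uses tacitly, and
  show that the theorem fails without them.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph*{Super Learning from a short time series.}

In order to forecast the cost of droughts in France, \citet{EBC21} choose among
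$J$ algorithms by scoring each of them, year after year, on data that it has not
yet seen. There are few years but many cities, and each city depends on few
others. Their main result (Theorem~1 there) states that, with high probability,
the excess risk of the selected algorithm is less than $1+2a$ times that of the
best one, plus a small remainder.

\paragraph*{Technical challenges.}

Two features of the problem make the original proof long. First, the conditional
variances are random, so their range is cut into dyadic strata. Second, there is
dependence both across dates and within a date, and the two are handled by
different tools, which lead to two different inequalities. Both complications
disappear if one subtracts a multiple of its conditional second moment from each
single summand, and takes no tail bound until all the summands have been put
together.

\paragraph*{Organization of the article.}

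Section~\ref{sec:theory} states the theorem and relates it to earlier work.
Section~\ref{sec:discussion} is a brief discussion.
Appendix~\ref{app:identities} justifies our formulation of one assumption. The
proofs are in Appendix~\ref{app:proofs}, which does not rely on
Appendix~\ref{app:identities}.

\section{A short analysis of the one-step ahead sequential Super Learner}
\label{sec:theory}

We use the framework of \citet{EBC21}. The observation at time $t\geq 1$ is
$\bar{O}_{t}=(O_{\alpha,t})_{\alpha\in\calA}$, with $\calA$ finite. A fixed
function of $\bar{O}_{t}$, which may be constant, provides a summary
$\bar{Z}_{t}=(Z_{\alpha,t})_{\alpha\in\calA}$. Let
$F_{t}:=\sigma(\bar{O}_{1},\ldots,\bar{O}_{t})$, with $F_{0}$ trivial. Given a
parameter space $\Theta$ and a loss $\ell$, we abbreviate
\begin{equation*}
  \ell_{\alpha,t}(\theta):=\ell(\theta)(O_{\alpha,t},Z_{\alpha,t}),\qquad
  \Exp_{t}:=\Exp[\,\cdot\mid\bar{Z}_{t},F_{t-1}],\qquad
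  \Exp_{\alpha,t}:=\Exp[\,\cdot\mid Z_{\alpha,t},F_{t-1}].
\end{equation*}

\begin{assumption}
  A graph $\calG$ on $\calA$ has the following property. For every $t\geq 1$
  and $\alpha\in\calA$, conditionally on $(\bar{Z}_{t},F_{t-1})$, the variable
  $O_{\alpha,t}$ is independent of the family of those $O_{\alpha',t}$ for which
  $\alpha'$ is neither $\alpha$ nor a neighbor of $\alpha$.
\end{assumption}

The maximum degree of $\calG$, increased by one, is denoted by $\deg(\calG)$. In
particular, $\deg(\calG)\leq|\calA|$.

\begin{assumption}
  The target $\theta^{\star}\in\Theta$ minimizes
  $\theta\mapsto\Exp_{\alpha,t}[\ell_{\alpha,t}(\theta)]$ for every $\alpha$ and
  $t$. In addition,
  \begin{equation}
    \label{eq:identities}
    \sum_{\alpha\in\calA}\Exp_{t}\left[
      \ell_{\alpha,t}(\theta_{t-1})^{\varepsilon_{1}}
      \ell_{\alpha,t}(\theta)^{\varepsilon_{2}}\right]
    =\sum_{\alpha\in\calA}\Exp_{\alpha,t}\left[
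      \ell_{\alpha,t}(\theta_{t-1})^{\varepsilon_{1}}
      \ell_{\alpha,t}(\theta)^{\varepsilon_{2}}\right]
  \end{equation}
  whenever $t\geq 1$, $\theta\in\Theta$, $\theta_{t-1}$ is an
  $F_{t-1}$-measurable element of $\Theta$, and
  $\varepsilon_{1},\varepsilon_{2}$ are nonnegative integers with
  $\varepsilon_{1}+\varepsilon_{2}\in\{1,2\}$.
\end{assumption}

In \citep{EBC21}, \eqref{eq:identities} is printed only for $t\geq 2$ and
$\varepsilon_{1}+\varepsilon_{2}=2$. The other cases are nonetheless used in the
proof given there, and the theorem is false without them; see
Section~\ref{subsec:comments}.

\subsection{The Super Learner and its oracular inequality}
\label{subsec:SL}

\paragraph*{The Super Learner and the oracle.}

For $j\in\JJ:=\{1,\ldots,J\}$, the $j$th algorithm outputs at time $t\geq 0$ an
$F_{t}$-measurable $\theta_{j,t}\in\Theta$. Its empirical risk and its risk are
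\begin{equation*}
  \hR_{j,t}:=\frac{1}{t|\calA|}\sum_{\tau=1}^{t}\sum_{\alpha\in\calA}
  \ell_{\alpha,\tau}(\theta_{j,\tau-1}),\qquad
  \tR_{j,t}:=\frac{1}{t|\calA|}\sum_{\tau=1}^{t}\sum_{\alpha\in\calA}
  \Exp_{\tau}\left[\ell_{\alpha,\tau}(\theta_{j,\tau-1})\right].
\end{equation*}
Putting a fixed $\theta$ in place of every $\theta_{j,\tau-1}$ defines
$\hR_{t}(\theta)$ and $\tR_{t}(\theta)$. The Super Learner selects a minimizer
$\hj$ of $j\mapsto\hR_{j,t}$, and the oracle a minimizer $\tj$ of
$j\mapsto\tR_{j,t}$.

\paragraph*{Comparing their excess risks.}

Risks are measured against a fixed $\theta^{\circ}\in\Theta$, for instance
$\theta^{\star}$. Set
$\Delta^{\circ}\ell_{\alpha,t}(\theta):=\ell_{\alpha,t}(\theta)
-\ell_{\alpha,t}(\theta^{\circ})$. The bounds in the next two assumptions hold
almost surely, simultaneously for all $\alpha\in\calA$, $t\geq 1$ and
$\theta\in\Theta$. They therefore apply to an $F_{t-1}$-measurable $\theta$ too.

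\begin{assumption}
  For some $b_{1}>0$ and $b_{2}\in\,]0,2b_{1}]$,
  \begin{equation*}
    |\Delta^{\circ}\ell_{\alpha,t}(\theta)|\leq b_{1}\quad\text{and}\quad
    \left|\Delta^{\circ}\ell_{\alpha,t}(\theta)
      -\Exp_{\alpha,t}[\Delta^{\circ}\ell_{\alpha,t}(\theta)]\right|\leq b_{2}.
  \end{equation*}
\end{assumption}

\begin{assumption}
  For some $\beta\in\,]0,1]$ and $\gamma>0$,
  \begin{equation*}
    \Exp_{\alpha,t}\left[\Delta^{\circ}\ell_{\alpha,t}(\theta)^{2}\right]\leq
    \gamma\left(\Exp_{\alpha,t}[\Delta^{\circ}\ell_{\alpha,t}(\theta)]
    \right)^{\beta}.
  \end{equation*}
  In particular, the conditional expectation on the right is nonnegative.
\end{assumption}

For $t\geq 1$ and $a>0$, the quantity to be controlled and the effective sample
size are
\begin{equation*}
  U_{t}(a):=\tR_{\hj,t}-\tR_{t}(\theta^{\circ})
  -(1+2a)\left(\tR_{\tj,t}-\tR_{t}(\theta^{\circ})\right),\qquad
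  n_{t}:=\frac{t|\calA|}{\deg(\calG)}.
\end{equation*}
We keep the four constants of \citet{EBC21}:
\begin{align*}
  C_{1}(a)&:=2^{5-\beta}(1+a)^{2}\gamma/a^{\beta},
  &C_{2}(a)&:=8(1+a)b_{2}/3,\\
  C_{1}'(a)&:=2^{6+2\beta}e^{2}(1+a)^{2}\gamma/a^{\beta},
  &C_{2}'(a)&:=60e(1+a)b_{2}.
\end{align*}

\begin{theorem}[High probability oracular inequality]
  \label{thm:main}
  Under \A1--\A4, for all $t\geq 1$, $a>0$ and $x>0$,
  \begin{equation}
    \label{eq:main}
    \Prob[U_{t}(a)\geq x]\leq 2J\exp\left(-n_{t}\min\left\{
        \frac{x^{2-\beta}}{C_{1}(a)},\frac{x}{C_{2}(a)}\right\}\right).
  \end{equation}
  Consequently, for all integers $N,N'\geq 2$,
  \begin{align}
    \label{eq:old:a}
    \Prob[U_{t}(a)\geq x]
    &\leq 2JN\left[\exp\left(-\frac{tx^{2-\beta}}{C_{1}(a)}\right)
      +\exp\left(-\frac{tx}{C_{2}(a)}\right)\right],\\
    \label{eq:old:b}
    \Prob[U_{t}(a)\geq x]
    &\leq 2e^{2}JN'\left[\exp\left(
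      -\frac{|\calA|\,x^{2-\beta}}{t^{\beta}\deg(\calG)\,C_{1}'(a)}\right)
      +\exp\left(-\frac{|\calA|\,x}{\deg(\calG)\,C_{2}'(a)}\right)\right].
  \end{align}
\end{theorem}

Theorem~1 of \citet{EBC21} consists of \eqref{eq:old:a} for
$x\geq a(2^{-N}v_{2}/\gamma)^{1/\beta}$ and \eqref{eq:old:b} for
$x\geq ab_{1}2^{-N'}$. The constant $v_{2}>0$ comes from a fifth assumption,
\A5, which bounds the variance of $\Delta^{\circ}\ell_{\alpha,t}(\theta)$ given
$(Z_{\alpha,t},F_{t-1})$ by some $v_{1}$. We use neither these restrictions on
$x$ nor the constants $b_{1}$ and $v_{1}$.

\begin{corollary}[Oracular inequality in expectation]
  \label{cor:main}
  Under \A1--\A4, for all $t\geq 1$ and $a>0$,
  \begin{equation*}
    \Exp[U_{t}(a)]\leq
    \left(\frac{C_{1}(a)\log(2eJ)}{n_{t}}\right)^{1/(2-\beta)}
    +\frac{C_{2}(a)\log(2eJ)}{n_{t}}.
  \end{equation*}
\end{corollary}

Since $\log(2eJ)\leq 2\log(2JN)$ for $N\geq 2$, this implies both bounds of
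Corollary~2 in \citep{EBC21}.

\subsection{Summary of Section~\ref{subsec:SL}}
\label{subsec:summary}

Up to the factor $1+2a$, the Super Learner matches the oracle with a remainder
of order $(\log(2eJ)/n_{t})^{1/(2-\beta)}$ once $n_{t}\geq\log(2eJ)$. This is
the usual rate for $n_{t}$ independent observations. Each date is thus worth
$|\calA|/\deg(\calG)$ observations, and the contributions of the dates add up.

\subsection{Comments}
\label{subsec:comments}

\paragraph*{Using $\boldsymbol{t}$ and $\boldsymbol{|\calA|/\deg(\calG)}$
  together.}

\citet{Benkeser2018} studied online Super Learning from a single time series.
Inequality~\eqref{eq:old:a} extends their analysis, and its exponents do not
involve $\calA$. Inequality~\eqref{eq:old:b} benefits from a large $\calA$ but
deteriorates as $t$ grows. \citet{EBC21} attribute the factor $t^{\beta}$ to
their method, and \eqref{eq:main} confirms that it can be removed. In their
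application $\beta=1$, $t=23$ and $|\calA|\approx 36{,}000$. With the purely
illustrative value $\deg(\calG)=30$ \citep[see][Section~3.2]{EC22}, one has
$|\calA|/(t\deg(\calG))\approx 52$, whereas $n_{t}\approx 27{,}600$.

\paragraph*{The proof and where its ideas come from.}

The only earlier proof of \eqref{eq:old:a} and \eqref{eq:old:b} that we know is
the original one; \citet{EC22} quote the same rates. It runs a stratification
argument twice, each time with a case analysis on every stratum. The first run
invokes the Fan--Grama--Liu martingale inequality. The second starts from the
inequality of \citet{Janson04}, turns it into a Rosenthal inequality by
truncation, averages the moments over time, and returns to a tail bound by
choosing the order of the moment. Our proof has no strata, truncation or moments
of high order, and it invokes no inequality beyond those of Jensen and Markov.

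Its ingredients are known. The exponential supermartingale of Step~1 is of the
kind introduced by \citet{Freedman75}, used with a fixed parameter as in
\citep{BLLRS11}. Applying convexity across independent subfamilies goes back to
\citet{Hoeffding63} and, for dependency graphs, to \citet{Janson04}.
\citet[Proposition~7]{GPM23} give general rules for combining bounds of the form
$\Exp[e^{W}]\leq 1$, and \citet{XCLL26} combine e-values along the independent
sets of a graph in a testing problem. Replacing the variance bound by a linear
one, as in Step~2, is a standard route to fast rates \citep{vEGMRW15,KGvE16}.
Step~3 is the usual comparison of a cross-validated selector with its oracle
\citep{Dudoit2005,Benkeser2018,EBC21}. Our contribution is to put these ideas
together so that a single computation covers both kinds of dependence and
delivers the original constants.

\paragraph*{On the assumptions.}

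Assumption \A4 conditions on $Z_{\alpha,\tau}$, whereas the risks condition on
the whole of $\bar{Z}_{\tau}$. Linking the two takes \eqref{eq:identities} in
degrees one and two, at every date $\tau\geq 1$. \citet{EBC21} make this link at
the beginning of Step~2 of their proof, when they bound the average conditional
variance by $\gamma(\tR_{j,t}-\tR_{t}(\theta^{\circ}))^{\beta}$. Our \A2 states
the identities used there, and Appendix~\ref{app:identities} shows that the
printed ones are not enough for any proof. All the identities
\eqref{eq:identities} hold if the summary is constant or, more generally, if the
law of $O_{\alpha,t}$ given $(\bar{Z}_{t},F_{t-1})$ depends on $\bar{Z}_{t}$
only through $Z_{\alpha,t}$.

\section{Discussion}
\label{sec:discussion}

The two oracular inequalities of \citet{EBC21} are weakenings of one inequality
that is easier to prove than either. The proof also shows how little is needed.
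The graph enters only through a partition of $\calA$ into sets that contain no
edge, so the chromatic number of $\calG$ can replace $\deg(\calG)$. Assumptions
\A2 and \A4 enter only through the averaged variance bound \eqref{eq:variance}
below. Finally, we tuned the argument to return $C_{1}(a)$ and $C_{2}(a)$
exactly, and we do not claim that these constants are optimal.

\appendix

\section{Why the moment identities are needed}
\label{app:identities}

We show that \eqref{eq:old:b} can fail, within its original range of $x$, if
\eqref{eq:identities} is assumed only in degree
$\varepsilon_{1}+\varepsilon_{2}=2$, or only for $t\geq 2$.

Let $m\geq 2$ be an integer, $c\in\{1,1/m\}$, $|\calA|=m^{2}$, and let $\calG$
have no edge. Write $O_{\alpha,t}=(Z_{\alpha,t},Y_{\alpha,t})\in
(\mathbb{Z}/m\mathbb{Z})\times[-1,1]$, and set $O_{\alpha,t}:=(0,0)$ for
$t\geq 2$. Let the $Z_{\alpha,1}$ be independent and uniform. The event
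$E:=[\sum_{\alpha}Z_{\alpha,1}=0]$ has probability $1/m$ and is independent of
each single $Z_{\alpha,1}$. Given $\bar{Z}_{1}$, let the $Y_{\alpha,1}$ be
independent signs of mean $1/m$ if $E$ occurs, and let them all equal $c$
otherwise. Take $\Theta:=\{0,1\}$,
$\ell_{\alpha,t}(\theta):=\theta Y_{\alpha,t}$,
$\theta^{\circ}=\theta^{\star}=0$, and the $J=2$ constant algorithms.

The parameter $0$ minimizes all the risks, under either conditioning, and \A1,
\A3, \A5 hold with $b_{1}=v_{1}=1$ and $b_{2}=2$. For $t\geq 2$, \A4 and
\eqref{eq:identities} are trivial. At $t=1$:
\begin{itemize}
\item if $c=1$, then $Y_{\alpha,1}^{2}=1$, so \eqref{eq:identities} holds in
  degree two, and $\Exp_{\alpha,1}[Y_{\alpha,1}]\geq 1-1/m\geq 1/2$;
\item if $c=1/m$, then $\Exp_{1}[Y_{\alpha,1}]=1/m$, so \eqref{eq:identities}
  holds in degree one, and $\Exp_{\alpha,1}[Y_{\alpha,1}^{2}]\leq 2/m$.
\end{itemize}
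In both cases \A4 holds with $\beta=1$ and $\gamma=2$.

On $E\cap[\sum_{\alpha}Y_{\alpha,1}<0]$, the Super Learner selects $\theta=1$ at
time $1$, so that $U_{1}(1)=1/m$. Given $E$, the sum $\sum_{\alpha}Y_{\alpha,1}$
has mean $m$ and variance $m^{2}-1$. By the central limit theorem,
$\Prob[U_{1}(1)\geq 1/m]\geq(\Phi(-1)+o(1))/m$, where $\Phi$ is the standard
normal distribution function. Now choose $t=a=1$, $N'=m$ and
$x=1/m\geq ab_{1}2^{-N'}$. The right-hand side of \eqref{eq:old:b} equals
$4e^{2}m\,(e^{-m/C_{1}'(1)}+e^{-m/C_{2}'(1)})=o(1/m)$. Hence \eqref{eq:old:b}
fails for large $m$.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $t\geq 1$, $a>0$, $x>0$, and write $d:=\deg(\calG)$ and
$\psi(x):=\min\{x^{2-\beta}/C_{1}(a),x/C_{2}(a)\}$. There are three steps. In the
first two, $j\in\JJ$ is fixed and
$\Delta_{\alpha,\tau}:=\Delta^{\circ}\ell_{\alpha,\tau}(\theta_{j,\tau-1})$.
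With sums over $\alpha\in\calA$ and $1\leq\tau\leq t$, let
\begin{equation*}
  \hH_{j}:=\frac{1}{t|\calA|}\sum_{\alpha,\tau}\Delta_{\alpha,\tau},\qquad
  \tH_{j}:=\frac{1}{t|\calA|}\sum_{\alpha,\tau}
  \Exp_{\tau}[\Delta_{\alpha,\tau}],\qquad
  V_{j}:=\frac{1}{t|\calA|}\sum_{\alpha,\tau}
  \Exp_{\tau}[\Delta_{\alpha,\tau}^{2}].
\end{equation*}
Thus $\hH_{j}=\hR_{j,t}-\hR_{t}(\theta^{\circ})$ and
$\tH_{j}=\tR_{j,t}-\tR_{t}(\theta^{\circ})$.

\paragraph{Step 1: an exponential moment.}

We claim that, for every real $\lambda$ with $|\lambda|\leq 1/b_{2}$,
\begin{equation}
  \label{eq:mgf}
  \Exp\left[\exp\left(n_{t}\left\{\lambda(\hH_{j}-\tH_{j})
        -\tfrac{3}{2}\lambda^{2}V_{j}\right\}\right)\right]\leq 1.
\end{equation}
The exponent equals $d^{-1}\sum_{\alpha,\tau}W_{\alpha,\tau}$, where
\begin{equation*}
  W_{\alpha,\tau}:=\lambda\left(\Delta_{\alpha,\tau}
    -\Exp_{\tau}[\Delta_{\alpha,\tau}]\right)
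  -\tfrac{3}{2}\lambda^{2}\Exp_{\tau}[\Delta_{\alpha,\tau}^{2}].
\end{equation*}
By \A3, $\Delta_{\alpha,\tau}$ lies within $b_{2}$ of
$\Exp_{\alpha,\tau}[\Delta_{\alpha,\tau}]$, and hence so does
$\Exp_{\tau}[\Delta_{\alpha,\tau}]$. The first term of $W_{\alpha,\tau}$
therefore lies in $[-2,2]$. On that interval
$e^{u}\leq 1+u+\frac{u^{2}}{2}\sum_{k\geq 0}(2/3)^{k}=1+u+\frac{3}{2}u^{2}$.
Bounding the variance by the second moment, we get
\begin{equation*}
  \Exp_{\tau}[e^{W_{\alpha,\tau}}]\leq
  \left(1+\tfrac{3}{2}\lambda^{2}\Exp_{\tau}[\Delta_{\alpha,\tau}^{2}]\right)
  \exp\left(-\tfrac{3}{2}\lambda^{2}\Exp_{\tau}[\Delta_{\alpha,\tau}^{2}]\right)
  \leq 1.
\end{equation*}
Every vertex has fewer than $d$ neighbors, so greedy coloring splits $\calA$
into $d$ classes $\calA_{1},\ldots,\calA_{d}$, possibly empty, none of which
contains an edge. Given $(\bar{Z}_{\tau},F_{\tau-1})$, each $W_{\alpha,\tau}$ is
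a function of $O_{\alpha,\tau}$, so by \A1 it is independent of the rest of its
class. By convexity of the exponential,
\begin{equation*}
  \Exp_{\tau}\left[\exp\left(\frac{1}{d}\sum_{\alpha\in\calA}W_{\alpha,\tau}
    \right)\right]
  \leq\frac{1}{d}\sum_{k=1}^{d}\Exp_{\tau}\left[
    \prod_{\alpha\in\calA_{k}}e^{W_{\alpha,\tau}}\right]
  =\frac{1}{d}\sum_{k=1}^{d}\prod_{\alpha\in\calA_{k}}
  \Exp_{\tau}[e^{W_{\alpha,\tau}}]\leq 1.
\end{equation*}
The variables $W_{\alpha,s}$ with $s<\tau$ are $F_{\tau-1}$-measurable. Applying
the last bound for $\tau=t,t-1,\ldots,1$ in turn proves \eqref{eq:mgf}.

\paragraph{Step 2: a deviation bound.}

By \A2, expanding the square in the case of $V_{j}$, we may replace
$\Exp_{\tau}$ with $\Exp_{\alpha,\tau}$ in the definitions of $\tH_{j}$ and
$V_{j}$. Then \A4 and the concavity of $u\mapsto u^{\beta}$ give
\begin{equation}
  \label{eq:variance}
  \tH_{j}\geq 0\quad\text{and}\quad V_{j}\leq\gamma\tH_{j}^{\beta}.
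\end{equation}
Define a random threshold $D_{j}$ and two constants $\kappa$, $\lambda$ by
\begin{equation*}
  D_{j}:=\frac{a\tH_{j}+x/2}{1+a},\qquad
  \kappa:=\frac{(1+a)\gamma}{a^{\beta}(x/2)^{1-\beta}},\qquad
  \lambda:=\min\left\{\frac{1}{6\kappa},\frac{1}{b_{2}}\right\}.
\end{equation*}
Since $(a\tH_{j})^{\beta}\leq(a\tH_{j}+x/2)^{\beta}\leq
(a\tH_{j}+x/2)/(x/2)^{1-\beta}$, \eqref{eq:variance} yields
$V_{j}\leq\kappa D_{j}$, whence
$\frac{3}{2}\lambda^{2}V_{j}\leq\frac{1}{4}\lambda D_{j}$. For either sign, the
event $[\pm(\hH_{j}-\tH_{j})\geq D_{j}]$ thus entails
\begin{equation*}
  \pm\lambda(\hH_{j}-\tH_{j})-\tfrac{3}{2}\lambda^{2}V_{j}
  \geq\tfrac{3}{4}\lambda D_{j}\geq\frac{3\lambda x}{8(1+a)}
  =\min\left\{\frac{x}{16(1+a)\kappa},\frac{3x}{8(1+a)b_{2}}\right\}=\psi(x).
\end{equation*}
Markov's inequality and \eqref{eq:mgf}, used at $\lambda$ and at $-\lambda$, give
\begin{equation}
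  \label{eq:deviation}
  \Prob\left[|\hH_{j}-\tH_{j}|\geq D_{j}\right]\leq 2e^{-n_{t}\psi(x)}.
\end{equation}

\paragraph{Step 3: comparison with the oracle.}

By \eqref{eq:deviation}, outside an event of probability at most
$2Je^{-n_{t}\psi(x)}$, we have $|\hH_{j}-\tH_{j}|<D_{j}$ for all $j\in\JJ$.
Because $\hH_{\hj}\leq\hH_{\tj}$, it then holds that
\begin{equation*}
  (1+a)\left(\tH_{\hj}-\tH_{\tj}\right)<(1+a)\left(D_{\hj}+D_{\tj}\right)
  =a\tH_{\hj}+a\tH_{\tj}+x,
\end{equation*}
that is, $U_{t}(a)<x$. This proves \eqref{eq:main}.

Finally, $e^{-\min\{u,v\}}\leq e^{-u}+e^{-v}$. So \eqref{eq:main} implies
\eqref{eq:old:a} because $n_{t}\geq t$, and it implies \eqref{eq:old:b} because
$n_{t}\geq|\calA|/d\geq|\calA|/(t^{\beta}d)$, $C_{1}(a)\leq C_{1}'(a)$ and
$C_{2}(a)\leq C_{2}'(a)$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:main}}

The function $\psi$ is an increasing bijection of $[0,\infty[$. Let
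$T:=n_{t}\psi(\max\{U_{t}(a),0\})$. By \eqref{eq:main},
$\Prob[T\geq s]\leq\min\{1,2Je^{-s}\}$ for all $s>0$, and integrating over $s$
gives $\Exp[T]\leq\log(2J)+1=\log(2eJ)$. By the definition of $\psi$,
\begin{equation*}
  U_{t}(a)\leq\left(\frac{C_{1}(a)T}{n_{t}}\right)^{1/(2-\beta)}
  +\frac{C_{2}(a)T}{n_{t}}.
\end{equation*}
The right-hand side is concave and increasing in $T$, so Jensen's inequality
gives the result.\hfill$\square$

\end{document}
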